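# Fast Gradient Descent with an Oracle That Produces a (δ, L)-Model Only at Unknown Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fast gradient method of Gasnikov and Tyurin needs a model of known accuracy at every step, and its bound contains a weighted sum of all the model errors. We show that it suffices for $K$ of the $N$ models to be accurate. The method is not told which ones, and the others may be arbitrary convex minorants of the objective. The accelerated rate is preserved for every fixed positive fraction $K/N$. In particular, the sum of the errors can be replaced by their median. For $\delta=0$, we determine the order of the minimax error of deterministic methods for all $N\ge K>140$. It is $LR^2N/K^3$ for $N\le K^2/\ln K$ and $LR^2(\ln K)/K$ for $N\ge K^2$.

**Keywords:** fast gradient descent, model of function, inexact oracle, error accumulation, level method, lower complexity bounds

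## 1. INTRODUCTION

### 1.1. Motivation

Many optimization methods replace the objective by a simpler function built at the current point. Such a model should lie below the objective everywhere and be close to it near that point. The first property often comes for free: if the objective is the value of an inner maximization problem, then any feasible inner point gives a minorant. The second requires the inner problem to be solved well, which may happen only occasionally and may be impossible to verify. We ask how much acceleration survives when only the first property can be relied on.

Gasnikov and Tyurin [1] introduced the $(\delta,L)$-model as an extension of the inexact oracle of Devolder, Glineur, and Nesterov [2]. Their main result [1, Theorem 2] assumes a $(\delta_k,L)$-model with known $\delta_k$ at each step and gives

$$F(x_N)-F_*\le \frac{8LR^2}{(N+1)^2}+\frac{2}{A_N}\sum_{k=0}^{N-1}A_{k+1}\delta_k. \tag{1}$$

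Here $A_k$ are the weights of the method, and $R^2$ bounds the initial Bregman divergence plus the total error in the auxiliary problems. For a constant error $\delta$, suitably tuned intermediate gradient methods [3, 4] improve (1) to the optimal order

$$\frac{LR^2}{N^2}+\sqrt{\frac{LR^2\delta}{N}}+\delta. \tag{2}$$

Later work treats more general models [5], the choice of the sequence $\delta_k$ [6], and sharp constants for inexactly smooth functions [7]. These guarantees require control of the error at every call. Minorants of unknown accuracy are used in bundle methods, but either their errors are uniformly bounded [8] or they supplement a separate reliable oracle [9]. Accelerated search with unreliable gradients is studied in [10] under probabilistic assumptions.

We assume only that all $N$ answers are convex minorants and that at least $K$ of them are $(\delta,L)$-models. An adversary chooses the positions of these answers. Put

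$$\vartheta=\min\{1,N/K^2\}.$$

We construct a deterministic method whose error is at most an absolute constant times

$$\frac{LR^2}{K}\,\vartheta(1+\vartheta\ln K)+\frac{\sqrt{LR^2N\delta}}{K}+\frac NK\,\delta\ln(2+N-K). \tag{3}$$

As in [1], the norm, the prox-function, and the convex models are arbitrary, and the auxiliary problems are solved inexactly. For $K=N$, (3) has the order (2). For $K=\lceil N/2\rceil$, it replaces the sum in (1) by terms that involve only the median error. We also prove that the first term of (3), including its logarithm, is optimal for all $K$ and $N$. Unlike the method of [1], ours takes $L$ and $R$ as inputs.

The method uses several known ideas. Accelerated steps toward a level, together with a certified lower bound, come from level methods [11, 12]. Truncated models were studied in [13], and restarts that refine a lower bound in [14]. Undoing a step that a later answer contradicts is standard in search with errors [15]. The lower bounds use a resisting oracle [16] with smoothing [17].

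Section 2 presents the method and proves (3). Section 3 contains the lower bounds, and Section 4 draws consequences. The Appendix shows that adaptation to an unknown $L$ is impossible when $K\le N/2$.

## 2. THE FAST GRADIENT METHOD WITH AN ORACLE THAT IS ACCURATE AT UNKNOWN STEPS

Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $\|\cdot\|$ be a norm. We consider the problem

$$F(x)\to\min_{x\in Q},$$

where $F:Q\to\mathbb R$ is convex and attains its minimum $F_*$ at $x_*$. Fix a prox-function $d$ that is 1-strongly convex on $Q$ and differentiable at the initial point $x_0\in Q$. Its Bregman divergence satisfies

$$V(x,u)=d(x)-d(u)-\langle\nabla d(u),x-u\rangle\ge\tfrac12\|x-u\|^2.$$

**Definition 1.** An *answer* to a query $y\in Q$ is a convex function $m:Q\to\mathbb R$ with $m\le F$. Given $L>0$ and $\delta\ge0$, the answer is *accurate* if

$$F(x)\le m(x)+\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q. \tag{4}$$

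An accurate answer is exactly a $(\delta,L)$-model of [1], written as $m=F_\delta(y)+\psi_\delta(\cdot,y)$. Repeated queries at one point may receive different answers.

**Definition 2** (see [1]). For a convex function $\varphi$, we write $w=\arg\min^{\tilde\delta}_{x\in Q}\{\varphi(x)+V(x,u)\}$ if $w\in Q$, $d$ is differentiable at $w$, and some $\xi\in\partial\varphi(w)$ satisfies

$$\langle\xi+\nabla d(w)-\nabla d(u),x-w\rangle\ge-\tilde\delta\qquad\forall x\in Q.$$

The method solves at most two such problems per step, and each involves only the latest answer. Their tolerances may differ. We assume that $R>0$ satisfies

$$V(x_*,x_0)+\sum\tilde\delta\le R^2, \tag{5}$$

where the sum is over all auxiliary problems.

The parameters are integers $j\ge1$ and $S\ge0$ and a number $\Delta>0$ such that

$$3j\delta\le\theta\Delta,\qquad\text{where }\theta=2^{-S}. \tag{6}$$

For each *scale* $s=0,\dots,S$, put

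$$\theta_s=2^{-s},\qquad\alpha_s=\frac1{L\theta_s},\qquad\Delta_s=8^{S-s}\Delta.$$

The method moves in both directions through the *depths* $k=1,\dots,h$, where $h=8\cdot2^S-7$. Depth 1 has scale 0. Then, for $s=1,\dots,S$ in turn, the next $4\cdot2^s$ depths have scale $s$. With $s$ the scale of $k$, define

$$\varepsilon_0=0,\qquad\varepsilon_k=(1-\theta_s)\varepsilon_{k-1}+3\theta_s\Delta_s.$$

At the last depth of scale $s$, we have $\varepsilon_k\le4\Delta_s$. Indeed, $\varepsilon_1=3\Delta_0$, and a value at most $4\Delta_{s-1}=32\Delta_s$ is reduced during scale $s$ to at most $(3+29e^{-4})\Delta_s$. Hence

$$\varepsilon_{k-1},\ \varepsilon_k\le32\Delta_s,\qquad\varepsilon_h\le4\Delta. \tag{7}$$

Finally, let $c(i)=2j\ln(1+i/j)$.

The method keeps a lower bound $\ell$ on $F_*$ and points $x_1,\dots,x_{k-1}$. Each $x_r$ carries the provisional claim $F(x_r)\le\ell+\varepsilon_r$. A point is stored after passing $j$ tests and is removed when an answer disproves its claim. Since all answers are minorants, a true claim is never disproved.

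**Algorithm**

**Input data:** $x_0$, $N$, $L$, $R$, $\delta$, $j$, $S$, $\Delta$.

**Step 0:** Set $k:=1$, $i:=0$, $\ell:=-\infty$. For every $s$, set $(u_s,\sigma_s,\nu_s):=(x_0,0,0)$.

**Step $t=1,\dots,N$:** Let $s$ be the scale of $k$. Query the point

$$y_t:=(1-\theta_s)x_{k-1}+\theta_su_s \tag{8}$$

and receive an answer $m$. If $k=1$, first compute

$$w:=\arg\min\nolimits^{\tilde\delta}_{x\in Q}\Big\{\frac{m(x)}{2L}+V(x,x_0)\Big\},\qquad\ell:=\max\{\ell,\ m(w)+2L(V(w,x_0)-R^2)\}. \tag{9}$$

Then perform the first applicable action.

**(A)** If $m(y_t)\le\ell+\varepsilon_k+(c(i)-2j)\delta$, set $i:=i+1$. If now $i=j$ and $k<h$, set $x_k:=y_t$, $k:=k+1$, $i:=0$.

**(B)** If $k>1$ and $m(x_{k-1})>\ell+\varepsilon_{k-1}$, set $k:=k-1$, $i:=0$.

**(C)** Otherwise, set $i:=0$. If $\nu_s=0$, set $\lambda_s:=\ell+\Delta_s$. With $\varphi=\max\{m-\lambda_s,0\}$, compute

$$u^+:=\arg\min\nolimits^{\tilde\delta}_{x\in Q}\{\alpha_s\varphi(x)+V(x,u_s)\},\qquad g:=\varphi(u^+)+\frac{V(u^+,u_s)}{\alpha_s},$$

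and set $(u_s,\sigma_s,\nu_s):=(u^+,\sigma_s+g,\nu_s+1)$. If now $\alpha_s\sigma_s>2R^2$ or $\|u_s-x_0\|>3R$, set

$$\ell:=\max\Big\{\ell,\ \lambda_s+\frac{\sigma_s}{2\nu_s}\Big\},\qquad(u_s,\sigma_s,\nu_s):=(x_0,0,0). \tag{10}$$

**Output:** the point $y_{N+1}$ given by (8) after step $N$.

**Remark 1.** We call a step *accurate* if its answer is accurate, and *closing* if it executes (10). A *run* consists of the C-steps of one scale, from a step that begins with $\nu_s=0$ through the next closing step of that scale, or to the end of the process. The level $\lambda_s$ is constant during a run. The bound $\ell$ never decreases, $g\ge0$, and $\|u_s-x_0\|\le3R$ at the beginning of every step.

**Lemma 1** ([1, Lemma 1]). *If $w=\arg\min^{\tilde\delta}_{x\in Q}\{\varphi(x)+V(x,u)\}$, then*

$$\varphi(w)+V(w,u)+V(x,w)\le\varphi(x)+V(x,u)+\tilde\delta\qquad\forall x\in Q.$$

**Proof.** Combine Definition 2, the subgradient inequality, and the identity $\langle\nabla d(w)-\nabla d(u),x-w\rangle=V(x,u)-V(x,w)-V(w,u)$. ∎

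The next lemma does not require any answer to be accurate.

**Lemma 2.** *At all times, $\ell\le F_*$.*

**Proof.** For the update (9), apply Lemma 1 with $x=x_*$ and use (5) and $m(x_*)\le F_*$.

For (10), sum Lemma 1 with $x=x_*$ over the run. Just before the reset,

$$\alpha_s\sigma_s+V(x_*,u_s)\le\alpha_s\nu_s\max\{F_*-\lambda_s,0\}+R^2.$$

If $\alpha_s\sigma_s>2R^2$, the left-hand side exceeds $R^2+\alpha_s\sigma_s/2$. The same is true if $\|u_s-x_0\|>3R$, because then $V(x_*,u_s)\ge(3-\sqrt2)^2R^2/2>R^2$. In both cases, $F_*>\lambda_s+\sigma_s/(2\nu_s)$. ∎

**Lemma 3.** *Consider an accurate C-step at depth $k$ and scale $s$. Let $\ell$ be the value used in its tests, and let $y^+=(1-\theta_s)x_{k-1}+\theta_su^+$. Then:*

*(a) if $g\le\Delta_s$, then $F(y^+)\le\ell+\varepsilon_k-2j\delta$;*

*(b) $F_*-\ell\le32\Delta_s+\theta_sg$;*

*(c) $F_*-\ell\le33\Delta_s+20L\theta_s^2R^2$.*

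**Proof.** Let $u$ be the value of $u_s$ before the step. Since (B) does not apply, either $\theta_s=1$ or $m(x_{k-1})\le\ell+\varepsilon_{k-1}$. By (4) and the convexity of $m$, every $x\in Q$ satisfies

$$F((1-\theta_s)x_{k-1}+\theta_sx)\le(1-\theta_s)(\ell+\varepsilon_{k-1})+\theta_sm(x)+\frac{L\theta_s^2}2\|x-u\|^2+\delta. \tag{11}$$

Take $x=u^+$. The two middle terms sum to at most $\theta_s(\lambda_s+g)$, and $\lambda_s\le\ell+\Delta_s$. Therefore,

$$F_*\le F(y^+)\le\ell+\varepsilon_k+\theta_s(g-2\Delta_s)+\delta.$$

Since $\theta_s\Delta_s\ge3j\delta$, this and (7) give (a) and (b).

For (c) with $s\ge1$, take $x=x_*$ in (11). We have $\|x_*-u\|^2\le(3+\sqrt2)^2R^2\le20R^2$, so

$$(1-\theta_s)(F_*-\ell-\varepsilon_{k-1})\le10L\theta_s^2R^2+\delta.$$

Now use $\theta_s\le1/2$, $2\delta\le\Delta_s$, and (7). For $s=0$, (9) and (4) give

$$\ell\ge F_*-\delta-\frac L2\|w-u\|^2+L\|w-x_0\|^2-2LR^2\ge F_*-\delta-L\|u-x_0\|^2-2LR^2.$$

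The last expression is at least $F_*-\delta-11LR^2$. ∎

Call an accurate C-step *short* if it is not closing and $g\le\Delta_s$. We now count the other accurate C-steps. The difficulty is that inaccurate answers can keep $\ell$ far below $F_*$ over many runs. Put $D=L\theta R^2/\Delta$, and let $\Lambda$ be any number with $\Lambda\ge\ln\min\{j,1+20D\}$.

**Lemma 4.** *If there are $N_C$ C-steps in total, then the number of accurate C-steps that are not short is at most*

$$N_C/j+35(S+1)+4D(32+\theta\Lambda).$$

**Proof.** Fix a scale $s$ and put

$$D_s=\frac{R^2}{\alpha_s\Delta_s}=4^{s-S}D,\qquad E_s=\theta_sD_s=2^{s-S}\theta D.$$

Number the runs of this scale that contain an accurate step as $r=1,\dots,T$, going *backward* in time. Let run $r$ have $\nu^{(r)}$ steps, and let $\sigma^{(r)}$ be the sum of its values $g$. Let $z_r$ be the value of $(F_*-\ell)/\Delta_s$ when its level is set. By Lemma 2, $z_1\ge0$. For $r\ge2$, run $r$ has been closed, so (10) gives

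$$z_r\ge z_{r-1}+1+\frac{\sigma^{(r)}}{2\nu^{(r)}\Delta_s}. \tag{12}$$

Throughout run $r\ge2$, we have $F_*-\ell\ge z_{r-1}\Delta_s\ge(r-2)\Delta_s$. Lemma 3(c) therefore implies $T\le35+20E_s$. This also bounds the number of accurate closing steps.

Let $a_r$ be the number of accurate steps of run $r$ that are neither short nor closing. The values $g$ of the nonclosing steps of a run sum to at most $2D_s\Delta_s$. Thus $a_r\le2D_s$, and the runs with $r\le34$ contribute at most $68D_s$.

For $r\ge35$, put $\zeta_r=z_{r-1}-32\ge r-34$. By Lemma 3(b), each accurate step of run $r$ has $g\ge\zeta_r\Delta_s/\theta_s$. Together with (12), this yields

$$a_r\le\frac{2E_s}{\zeta_r},\qquad\zeta_{r+1}\ge\zeta_r\Big(1+\frac{a_r}{2\nu^{(r)}}\Big).$$

The first inequality alone gives $\sum_{r\ge35}a_r\le2E_s(1+\ln(1+20D))$. For a second estimate, let $N_s$ be the number of C-steps of scale $s$, and divide these runs into three groups.

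- The runs with $\zeta_r\le j$ contribute at most $2E_s(1+\ln j)$.
- The other runs with $a_r\le\nu^{(r)}/j$ contribute at most $N_s/j$.
- Along the remaining runs, $\zeta_r$ exceeds $j$ and grows at least geometrically with ratio $1+1/(2j)$. They contribute at most $2E_s(2j+1)/j\le6E_s$.

The better of the two estimates is at most $N_s/j+2E_s(4+\Lambda)$. Since $E_s\le D_s$, the total for scale $s$ is at most $N_s/j+35+96D_s+2E_s\Lambda$. Sum over $s$, using $\sum D_s\le4D/3$ and $\sum E_s\le2\theta D$. ∎

The main lemma says that the oracle cannot give many accurate answers while the output remains poor.

**Lemma 5.** *Suppose that at least $K$ answers are accurate, where*

$$K>N/j+51j(2^S-1)+35+4D(32+\theta\Lambda). \tag{13}$$

*Then $F(y_{N+1})-F_*\le4\Delta+c(N-K)\delta$.*

**Proof.** Suppose that the conclusion fails. Call the state between two steps *secure* if the next query $y$ satisfies

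$$F(y)\le\ell+\varepsilon_k+(c(i)-2j)\delta.$$

From a secure state, every answer leads to (A) with the same query, until the depth increases or the process ends. Also, if a stored point satisfies $F(x_k)\le\ell+\varepsilon_k$, then (B) never removes it, and the method never returns to depth $k$. We count the accurate steps by type.

*Short C-steps.* By Lemma 3(a), a short step produces a secure state with $F(y)\le\ell+\varepsilon_k$. At depth $h$, this point would be the output, and the conclusion would hold by (7) and Lemma 2. At a depth $k<h$, no further C-step can occur at that depth. Hence there are at most $h-1$ short steps.

*A-steps at depths $k<h$.* Here $i\le j-1$, so $c(i)+1\le c(i+1)\le2j$. An accurate A-step therefore gives

$$F(y_t)\le m(y_t)+\delta\le\ell+\varepsilon_k+(c(i+1)-2j)\delta\le\ell+\varepsilon_k.$$

The point passes all its remaining tests and, once stored, is never removed. There are thus at most $j$ such steps per depth, and at most $j(h-1)$ in total.

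*B-steps.* Each B-step undoes an increase of the depth, and each increase takes $j$ A-steps. Hence there are at most $N'/j$ B-steps, where $N'$ is the number of all A-steps at depths below $h$.

*A-steps at depth $h$.* Consider a maximal series of $i'$ consecutive such steps that contains an accurate one. Let the first accurate answer arrive at counter value $i$. Then $i\le N-K$, and the common query $y$ satisfies

$$F(y)\le\ell+\varepsilon_h+(c(i)+1-2j)\delta.$$

If the series lasted through step $N$, the conclusion would hold. So the test (A) fails at counter value $i'$, which forces $c(i')-c(i)<1$. By the concavity of $c$,

$$1\le i'-i<\frac{j+i'}{2j}.$$

It follows that $i'>j$ and that the series has at most $i'-i<i'/j$ accurate steps. The total is at most $N''/j$, where $N''$ is the number of all A-steps at depth $h$.

Add these bounds to Lemma 4 and use $N'+N''+N_C\le N$. We obtain

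$$K\le N/j+(j+1)(h-1)+35(S+1)+4D(32+\theta\Lambda).$$

Since $h-1=8(2^S-1)$ and $S\le2^S-1$, this contradicts (13). ∎

**Theorem 1.** *Let $140<K\le N$ and let (5) hold. Put $j=\lceil4N/K\rceil$ and $\Lambda=\ln\min\{j,K\}$. Let $2^S=1/\theta$ be the largest power of two not exceeding*

$$\mu=\min\Big\{1+\frac K{204j},\ \max\Big\{\Lambda,\sqrt{\frac{LR^2}{N\delta}}\Big\}\Big\},$$

*where the square root is $+\infty$ for $\delta=0$, and let*

$$\Delta=\max\Big\{\frac{3j\delta}\theta,\ \frac{16LR^2\theta(32+\theta\Lambda)}K\Big\}.$$

*If at least $K$ of the $N$ answers are accurate, then, with an absolute constant $C$,*

$$F(y_{N+1})-F_*\le C\Big[\frac{LR^2}K\vartheta(1+\vartheta\ln K)+\frac{\sqrt{LR^2N\delta}}K+\frac NK\delta\ln(2+N-K)\Big].$$

**Proof.** We have $\mu\ge1$, and (6) holds. Moreover, $4D(32+\theta\Lambda)\le K/4$. In particular, $1+20D\le K$, so $\Lambda$ is admissible in Lemma 4. The first two terms in (13) are also at most $K/4$ each, and $35<K/4$. Thus Lemma 5 applies.

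It remains to estimate $\Delta$. Since $j\le5N/K$,

$$\frac{j\delta}\theta\le j\delta\mu\le\frac{5N}K\delta\Lambda+\frac{5\sqrt{LR^2N\delta}}K.$$

For the second entry of $\Delta$, use $\theta\le2/\mu$. If $\mu=1+K/(204j)$, then $\theta=O(\vartheta)$, and this entry is $O(LR^2\vartheta(1+\vartheta\ln K)/K)$. Otherwise, $\theta\Lambda\le2$ and $\theta\le2\sqrt{N\delta/(LR^2)}$, so it is $O(\sqrt{LR^2N\delta}/K)$.

Finally, the terms $j\delta\Lambda$ and $c(N-K)\delta$ are bounded together by using

$$\Lambda+\ln\Big(1+\frac{N-K}j\Big)\le\ln(j+N-K)=O(\ln(2+N-K)).\qquad∎$$

**Remark 2.** If it is enough that one of the points $y_t$ be good, replace $c(i)$ by $c(\min\{i,j\})$. Then any accurate A-step or short C-step at depth $h$ yields a point with error at most $4\Delta$. If there is no such step, the count in Lemma 5 gives the same contradiction. Hence $\min_{t\le N+1}F(y_t)-F_*$ obeys the bound of Theorem 1 with $\ln(5N/K)$ in place of $\ln(2+N-K)$.

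## 3. LOWER BOUNDS FOR AN ORACLE THAT IS ACCURATE AT UNKNOWN STEPS

Let the norm be Euclidean, $d(x)=\|x\|^2/2$, $x_0=0$, $Q=\{x:\|x\|\le R\}$, and $n\ge3N+3$. Fix any deterministic method that makes $N$ queries and outputs a point of $Q$. It may know $L,R,\delta,K,N$ and perform unlimited computations. In this section, its *error* is the least value of $F-F_*$ over its queries and its output. By rescaling, we take $L=R=1$ in the lemmas and proofs.

A *fresh* vector is a unit vector orthogonal to all points produced by the method so far and to all earlier fresh vectors. We use at most $2N+1$ of them.

The oracle maintains a maximum $M$ of finitely many affine functions, called *pieces*, and only adds pieces to it. Let

$$\overline M(y)=\min_{x\in\mathbb R^n}\{M(x)+\tfrac12\|x-y\|^2\}$$

be its Moreau envelope, and let the *prox point* $p(y)$ be the minimizer. The envelope is convex, has a 1-Lipschitz gradient, and satisfies $\overline M\le M$. The vector $y-p(y)$ is a convex combination of slopes of pieces. If $b+\langle a,x\rangle$ is a piece, then

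$$\overline M(y)\ge b+\langle a,y\rangle-\|a\|^2/2. \tag{14}$$

The answer to a query $y$ is the tangent plane to the current envelope at $y$. The objective $F$ is the final envelope, so all answers are minorants of $F$. All slopes will be combinations of fresh vectors. Hence a fresh vector is orthogonal to the prox points of all earlier calls.

**Lemma 6.** *(a) Suppose that a call has prox point $p$ and that no piece added later has a value at $p$ greater than the current $M(p)$. Then the answer is* exact*, that is, it is the tangent plane to $F$ at the query.*

*(b) Consider a sequence of at most $T$ vectors in which $v_1=e_1$ and*

$$v_i=-\tau_iv_{i-1}+\sqrt{1-\tau_i^2}\,e_i,\qquad0\le\tau_i\le1/2, \tag{15}$$

*where the $e_i$ are orthonormal. Then their span contains a point $z$ with $\|z\|\le1$ and $\langle v_i,z\rangle=-1/\sqrt{3T}$ for all $i$.*

**Proof.** (a) We have $\overline M(y)\le F(y)\le M(p)+\|p-y\|^2/2=\overline M(y)$. So the answer supports the differentiable function $F$ at $y$.

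(b) Put $\tau_1=0$ and $z=-(3T)^{-1/2}\sum_i\sqrt{(1+\tau_i)/(1-\tau_i)}\,e_i$. Each ratio is at most 3, and the inner products follow by induction. ∎

Exact answers are $(0,1)$-models. Our two constructions share the following rules. Put

$$q=\lceil N/(2K)\rceil,\qquad B=\lceil K/q\rceil,$$

so that $qK\le N$ and $B\le3/\vartheta$. The oracle has parameters $G,\eta>0$, a current level $b$, and a current direction $v$ such that $b+G\langle v,x\rangle$ is a piece.

- A query $y$ is *deep* if $M(p(y))<b-\eta$. The oracle then changes $v$ by (15) with a fresh vector and adds the pieces specified below. It answers using the updated $M$.
- Any other query is answered without changing $M$. Once $q$ such queries have been answered since the last change of $M$, they form a *batch*. The oracle then sets $b:=b-\eta$, takes a fresh $v$, and adds $b+G\langle v,x\rangle$.

The prox points of a batch are orthogonal to all later directions, and $M$ is at least the new level at these points. By Lemma 6(a), the answers of the batch are exact if no later piece exceeds that level at the origin.

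When a construction stops, $M$ is frozen for the remaining calls. After the output is known, one *final piece* is added, with slope along a fresh vector $e$.

**Lemma 7.** *There is an oracle with at least $K$ exact answers for which the error is at least $\vartheta/(432K)$.*

**Proof.** Take $G=1/(24B\sqrt K)$ and $\eta=3G^2$. Start with $b=0$, a fresh $v$, and the single piece $G\langle v,x\rangle$. All slopes will have norm $G$.

Let $y$ be deep, and let $p=p(y)$. Then $\langle v,p\rangle<-3G$ and $\|y-p\|\le G$, so $\langle v,y\rangle<-2G$. Apply (15) with $\tau=G/|\langle v,y\rangle|$. The new direction $v'$ satisfies $\langle v',y\rangle=G$. Add the piece $b+G\langle v',x\rangle$.

At $p'=y-Gv'$, the new piece equals $b$, while the old pieces are at most $M(p)+2G^2<b$. Hence $p'$ is the new prox point. It is orthogonal to $v'$ and therefore to all later directions. The level never increases, so Lemma 6(a) shows that all deep calls and all calls in batches are exact.

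Stop as soon as there are at least $K$ such calls. This takes at most $K$ changes of $M$, hence at most $qK\le N$ calls, and it involves at most $B$ batches. Let the final piece be $b+G\langle e,x\rangle$; it preserves exactness.

By (14), $F\ge-3BG^2-G^2/2\ge-4BG^2$ at all points of the method. There are at most $K+2\le3K$ directions, so Lemma 6(b) gives $F_*\le-G/(3\sqrt K)$. The error is at least

$$\frac G{3\sqrt K}-4BG^2=\frac1{144BK}\ge\frac\vartheta{432K}.\qquad∎$$

In the second construction, the method also cannot tell whether the low values it sees are close to $F_*$.

**Lemma 8.** *There is an oracle with at least $K$ exact answers for which the error is at least $c_0\vartheta^2(\ln K)/K$, where $c_0>0$ is an absolute constant.*

**Proof.** By Lemma 7, we may assume that $\vartheta\ln K\ge1$ and that $K$ exceeds any prescribed absolute constant. Put

$$\kappa=\lfloor\sqrt K\rfloor,\qquad H=\sum_{r=1}^\kappa\frac1r,\qquad\epsilon=\frac H{126^2B^2K},\qquad\eta=\frac\epsilon B.$$

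Since $H\ge\frac12\ln K$, it suffices to force an error of $\epsilon$. We have $N/K\ge K/\ln K$ and $B\le3\ln K$. For large $K$, it follows that

$$Kq+\kappa K\le N,\qquad B+3\le2K/(\kappa H). \tag{16}$$

The construction runs through stages $r=\kappa,\kappa-1,\dots,1$. In stage $r$, set

$$G=9\epsilon\sqrt{K/(rH)},\qquad\rho=2\sqrt{r\epsilon}.$$

Then $G\le\rho$ and $G\rho=\eta/7$. The stage starts by setting $b=-3r\epsilon$, taking a fresh $v$, and adding $b+G\langle v,x\rangle$. It ends after $\lceil K/(rH)\rceil$ deep calls.

Slopes added in the stage will have norm at most $\rho$, and earlier slopes are orthogonal to its directions. Hence $|\langle v,y-p(y)\rangle|\le\rho$ throughout the stage. For a deep query, $\langle v,p(y)\rangle<-7\rho$, so $\langle v,y\rangle<-6\rho$. Apply (15) with $\tau=2\rho/|\langle v,y\rangle|<1/3$, which gives $\langle v',y\rangle=2\rho$. Add the two pieces

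$$b+G\langle v',x\rangle,\qquad-\rho^2+\rho\langle v',x\rangle.$$

The new prox point $p'$ satisfies $\rho\le\langle v',p'\rangle\le3\rho$. Thus $M(p')\ge0$. By (15), every later direction of this stage has inner product at most $\rho$ in absolute value with $p'$. The directions of later stages are orthogonal to $p'$. Consequently, all pieces added later in any stage are nonpositive at $p'$.

Stop when there have been $K$ deep calls in total, or when the batches of the current stage contain at least $K$ calls. This happens by the end of stage 1, because $\sum_rK/(rH)=K$. It takes at most $Kq+\kappa K\le N$ calls. There are two cases.

*Case 1: there have been $K$ deep calls.* Let the final piece be $2\epsilon\langle e,x\rangle$. All deep calls are exact by Lemma 6(a). By (14), $F\ge-2\epsilon^2$ at the points of the method, whereas $F(-e)\le M(-e)=-2\epsilon$. The error is at least $\epsilon$.

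*Case 2: the batches of stage $r$ contain at least $K$ calls.* Let the final piece be $b+G\langle e,x\rangle$. The stage has $B$ batches, so its levels satisfy $b\ge-(3r+1)\epsilon\ge-\rho^2$. Hence the calls in these batches are exact. By (14) and $G^2\le\epsilon$, we have $F\ge-(3r+2)\epsilon$ at the points of the method.

By (16), the stage has at most $3K/(rH)$ directions, including $e$. Lemma 6(b) gives a point $z\in Q$ in their span with $G\langle v,z\rangle=-3\epsilon$ for each of them. Every piece of this stage is then at most $-(3r+3)\epsilon$ at $z$. So is every piece of an earlier stage, since its slope is orthogonal to $z$. Again the error is at least $\epsilon$. ∎

**Theorem 2.** *Let $1\le K\le N$, $L,R>0$, $\delta\ge0$, and $n\ge3N+3$. For every deterministic method, there are a convex function on the Euclidean ball of radius $R$ and affine answers, at least $K$ of them accurate, for which the error is at least*

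$$c_1\Big[\frac{LR^2}K\vartheta(1+\vartheta\ln K)+\sqrt{\frac{LR^2\delta}K}+\delta\Big].$$

*Here $c_1>0$ is an absolute constant. For $\delta=0$, the function can be chosen to have an $L$-Lipschitz gradient, with $K$ answers being its exact linearizations.*

**Proof.** It suffices to obtain each term separately. Lemmas 7 and 8 give the first one.

The second follows from the standard argument of [2, 16]. Let $F(x)=\sqrt\delta\max_{i\le K+1}\langle e_i,x\rangle$, where $e_t$ is chosen fresh after query $t\le K$, and $e_{K+1}$ is chosen fresh after the output. At call $t\le K$, return a piece with index $i\le t$ that is largest at $y_t$. Afterwards, return the first piece. For $t\le K$, the answer $m$ agrees with $F$ at $y_t$, and

$$F(x)-m(x)\le\sqrt{2\delta}\,\|x-y_t\|\le\tfrac12\|x-y_t\|^2+\delta.$$

We have $F\ge0$ at the points of the method, while $F_*\le-\sqrt{\delta/(K+1)}$.

For the third term, always answer $m=0$ and take $F(x)=\delta(1+\langle e,x\rangle)/2$, where $e$ is chosen fresh after the output. All answers are accurate, and the error is $\delta/2$. ∎

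## 4. CONSEQUENCES

### 4.1. Comparison with the Fast and Intermediate Gradient Methods

Let the answers be $(\delta_k,L)$-models with unknown errors $\delta_k\in[0,\infty]$, and let $N>280$. Apply Theorem 1 with $K=\lceil N/2\rceil$ and any $\delta$ that is at least the median, meaning the $K$th smallest error. We obtain

$$F(y_{N+1})-F_*=O\Big(\frac{LR^2}{N^2}+\sqrt{\frac{LR^2\delta}N}+\delta\ln N\Big). \tag{17}$$

Take $\delta$ equal to the median. For the usual weights $A_k\asymp k^2/L$, the right-hand side of (1) is at least of order $LR^2/N^2+N\delta$. The middle term of (17) is the geometric mean of these two quantities. So (17) is never worse in order than (1), and it is unaffected by the larger half of the errors. For example, if half of the errors are zero and the rest equal $LR^2$, then (1) is of order $NLR^2$, while (17) is of order $LR^2/N^2$.

The median can be replaced by any fixed positive quantile. By Theorem 2, (17) is optimal except possibly for the factor $\ln N$ in the last term. By Remark 2, that factor disappears for the best queried point.

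### 4.2. The Minimax Rate

For $\delta=0$ and $K>140$, Theorems 1 and 2 match. In dimension $n\ge3N+3$, the minimax error of deterministic methods on the Euclidean ball has the following order.

| Range of $N$ | Minimax error |
|---|---|
| $K\le N\le K^2/\ln K$ | $LR^2N/K^3$ |
| $K^2/\ln K\le N\le K^2$ | $LR^2N^2(\ln K)/K^5$ |
| $N\ge K^2$ | $LR^2(\ln K)/K$ |

A method that is told which answers are accurate can discard the others and attain $O(LR^2/K^2)$ by (1). In the first range, the cost of not being told is therefore a factor of order $N/K$. When $K\le\sqrt N$, every deterministic method is slower by a logarithmic factor than $K$ steps of ordinary gradient descent with a reliable oracle.

### 4.3. An Inner Solver without a Certificate

Let $F(x)=\max_{z\in Z}\{\langle x,b-Az\rangle-\phi(z)\}$ have an $L$-Lipschitz gradient on Euclidean space, as in [1, Section 4.8]. Any feasible $z$ defines an affine minorant $m$. Suppose that $z$ happens to solve the inner problem at $y$ to accuracy $\delta$. Since $F-m$ is nonnegative and smooth, $\|\nabla(F-m)(y)\|^2\le2L\delta$. Therefore,

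$$F(x)-m(x)\le2\delta+L\|x-y\|^2.$$

Theorem 1 thus applies with the parameters $(2\delta,2L)$. An inner solver that always returns a feasible point and succeeds on a known fraction of the calls gives the rate (17). Its successes need not be independent or detectable.

## 5. CONCLUSIONS

The accelerated bound of [1] remains valid in order when any fixed positive fraction of the models is accurate and the others are merely minorants. For $\delta=0$, the upper and lower bounds agree up to absolute constants for all $N\ge K>140$. These constants are large, and we have not optimized them. For $\delta>0$, the optimal dependence of the error terms on $N/K$ and the necessity of the last logarithm in (3) remain open. The lower bounds do not cover randomized methods.

## APPENDIX

The method of [1] adapts to an unknown $L$. We show that this is impossible for $K\le N/2$. Work on the Euclidean unit ball with $n\ge3K$. Suppose that a deterministic method is not given $L$, but its output $\hat x$ satisfies $F(\hat x)-F_*\le\gamma L$ for every $L>0$ such that $K$ answers are $(0,L)$-models. We claim that $\gamma\ge1/4$, however large $K$ is.

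Fix a small $G>0$. For $i=1,\dots,2K$, let $a_i(x)=G\langle e_i,x\rangle-iG^2$, where $e_i$ is chosen fresh after query $\min\{i,K\}$. Put $M_t=\max_{i\le t}a_i$. Answer call $t\le K$ with $M_t$, and all later calls with $M_{2K}$.

These answers are consistent with the objective $M_{2K}$, for which the last $N-K\ge K$ of them are $(0,L)$-models for every $L>0$. Hence $\hat x$ minimizes $M_{2K}$ on the ball. The minimum is at most $-G/\sqrt{2K}$, so

$$\langle e_i,\hat x\rangle\le-1/\sqrt{2K}+2KG\qquad\text{for all }i.$$

Let $\Pi$ be the orthogonal projector onto the span of $e_{K+1},\dots,e_{2K}$. Then $\|\Pi\hat x\|^2\ge1/2-o(1)$ as $G\to0$.

The same answers are minorants of

$$F(x)=\max\{M_{2K}(x),\ \tfrac12\|\Pi x\|^2-G-G^2\}.$$

For $t\le K$ and $i>t$,

$$a_i(x)-a_t(x)\le\sqrt2\,G\|x-y_t\|-G^2\le\tfrac12\|x-y_t\|^2.$$

Moreover, $\|\Pi x\|\le\|x-y_t\|$, and $M_t\ge-G-G^2$ on the ball. Thus the first $K$ answers are $(0,1)$-models of $F$. But $F_*\le F(0)\le0$ and $F(\hat x)\ge1/4-o(1)$, which proves the claim.
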